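# Global stabilization of underactuated nonlinear parabolic systems via pointwise nested feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ reaction-diffusion equations in any space dimension, with fewer controls than states. The diffusion coefficients may be distinct and merely measurable, and only ellipticity bounds for them are known. The reaction has a triangular structure with unbounded couplings, the cascade being the main case, and it may grow arbitrarily fast. Suppose that the control is distributed over the domain and that the origin is an equilibrium with nondegenerate couplings. We show that a continuous static law $u(t,x)=\alpha(z(t,x))$ prevents blow-up, makes the origin stable in the sup norm, and drives every bounded initial state to zero within a prescribed time. For linear couplings, a rank condition is necessary and sufficient for this to hold for all diffusions and self-reactions. With one actuated state, that condition is exactly the cascade form. For additive controls, finitely many actuators of arbitrarily small total volume, spread through the domain, give semiglobal exponential stabilization. For known smooth cascades, it then suffices to measure finitely many averages of the last state.

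## 1. Introduction

In a reaction-diffusion process, one can usually act on only some of the species. Linear cascades of this kind are null controllable by one force, see González-Burgos and de Teresa (2010) and the survey Ammar-Khodja et al. (2011). Feedback design is delicate when the species diffuse at different rates, because a law that stabilizes the kinetics can leave a Turing instability. Kitsos and Fridman (2022a,b) solved the problem for linear cascades with constant coefficients on an interval. They equalize the diffusion coefficients on the slow modes by a transformation that is polynomial in the eigenvalues. Among the further problems they list are nonlinear systems, large uncertainties, higher dimensions and observer-based control.

Much less is known in the nonlinear case. To our knowledge, the closest result is Kitsos, Katz and Fridman (2023). It treats three equations on an interval, with a globally Lipschitz nonlinearity that is zero or small in the two unactuated equations. The dual observer problem is solved in Kitsos, Besançon and Prieur (2021) for two and three equations, using spatial derivatives of the output. For a single equation with a polynomial nonlinearity, semiglobal stabilization by small actuators is due to Rodrigues (2019).

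For ODEs, by contrast, integrator backstepping globally stabilizes strict-feedback systems of any length and any growth, see Krstić et al. (1995). We prove that this conclusion survives diffusion. For a cascade with positive couplings, the law is

$$u=-\phi_1\big(z_1+\phi_2(z_2+\dots+\phi_m(z_m))\big),\tag{1}$$

evaluated at each point of the domain, with scalar increasing functions $\phi_j$. It uses no derivative of the state and no spectral information. It depends on the plant only through bounds, and under Dirichlet conditions the same law works on every bounded Lipschitz domain. We also determine all linear coupling structures for which such a result holds, and we give semiglobal versions with finitely many actuators and sensors. Our actuators must be spread through the domain, which the linear result of Kitsos and Fridman does not require.

Nested laws like (1) are known for ODEs from small-gain designs, see Liu et al. (2014). The new element is the proof that they work in the presence of diffusion. Energy estimates show that each state follows its virtual control outside a set of very small measure. A heat kernel bound shows that such sets are harmless in the sup norm. The two facts close an induction along the cascade, and no diffusion term has to be cancelled.

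Section 2 describes the system and the obstacles. Section 3 contains the design, the main result (Theorem 1) and its converse (Theorem 2). Section 4 treats finitely many actuators and sensors (Theorem 3). Section 5 gives an example and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm on $\mathbb R^n$ and the maximum norm for states and inputs. By $\|\cdot\|$ we denote the norm of $L^\infty(\Omega)$, by $\mathbf e_j$ the coordinate vectors, and by $1_E$ the indicator function of $E$. We write $z(t)\in\mathcal B$ if $z(t,x)\in\mathcal B$ for almost every $x$.

## 2. Problem statement

### 2.1 System and hypotheses

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $\Gamma\subset\partial\Omega$ be closed, possibly empty. For $i=1,\dots,m$, consider

$$\begin{aligned}&\partial_tz_i=\mathcal L_iz_i+f_i(t,x,u,z),\qquad \mathcal L_i=\operatorname{div}(d_i(t,x)\nabla\,\cdot\,),\\ &z_i=0\ \text{ on }\Gamma,\qquad d_i\nabla z_i\cdot\mathbf n+\beta_i(x)z_i=0\ \text{ on }\partial\Omega\setminus\Gamma,\end{aligned}\tag{2}$$

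with control $u(t,x)\in\mathbb R^s$ and $z(0)=z^0\in L^\infty(\Omega;\mathbb R^m)$. The $d_i$ are measurable symmetric matrices. The $\beta_i\ge0$ are bounded and vanish on $\Gamma$. The reaction $f$ is measurable in $(t,x)$ and continuous in $(u,z)$.

Let $V$ be the closure in $H^1(\Omega)$ of the smooth functions vanishing near $\Gamma$. Solutions are weak solutions that belong to $L^2_tV\cap C_tL^2\cap L^\infty$ on compact time intervals.

Let $p_i\ge0$ be the kernel of $\partial_t-\mathcal L_i$ with these boundary conditions. It satisfies $\int_\Omega p_i(t,x;t',x')\,dx'\le1$. The diffusion enters the design through one constant $\Lambda\ge1$.

**(D)** We have $\Lambda^{-1}I\le d_i\le\Lambda I$. The integral of $\beta_i$ over the part of $\partial\Omega$ in any ball of radius $r\le1$ is at most $\Lambda r^{n-1}$. For $0<t-t'\le1$,

$$p_i(t,x;t',x')\le\Lambda(t-t')^{-n/2}\exp\Big(-\frac{|x-x'|^2}{\Lambda(t-t')}\Big).\tag{3}$$

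Estimate (3) is not an additional restriction. On a bounded Lipschitz domain, it holds with a constant depending only on $\Omega$ and the ellipticity bounds, see Daners (2000). If $\Gamma=\partial\Omega$, the kernel is dominated by a whole-space kernel, so $\Lambda$ depends only on $n$ and the ellipticity bounds, see Aronson (1968).

For the reaction, write $z_0=u$ and $\xi=(z_0,z_1,\dots,z_m)\in\mathbb R^s\times\mathbb R^m$.

**(H)** There are vectors $c^1,\dots,c^m\in\mathbb R^s\times\mathbb R^m$, with $|c^i|\le1$ and $c^i_j=0$ for $j\ge i$, and a nondecreasing function $\rho(R)\ge R$, such that the following holds. For all $i,t,x$, all $R>0$, and all $\xi=w+\sum_{k\le i}v_kc^k$ with $|w|\le R$ and $v_k\in\mathbb R$,

$$|v_i|\le R\ \Rightarrow\ |f_i(t,x,\xi)|\le\rho(R),\qquad |v_i|\ge\rho(R)\ \Rightarrow\ \operatorname{sgn}(v_i)f_i(t,x,\xi)\ge R.$$

We call the reaction *regular* if $\rho(R)=O(R)$ as $R\to0$. This implies $f(t,x,0)=0$.

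In words, $c^i$ is a combination of the inputs and of $z_1,\dots,z_{i-1}$ that can dominate equation $i$ without disturbing the later equations. No condition is placed on the growth of $\rho$.

The main case is the *cascade*, where $s=1$ and $f_i=f_i(t,x,z_{i-1},z_i,\dots,z_m)$. Suppose that $f_i$ is bounded on bounded sets, and that for some sign $\sigma_i$,

$$\sigma_i\operatorname{sgn}(z_{i-1})f_i\to+\infty\quad\text{as }|z_{i-1}|\to\infty,$$

both uniformly in $(t,x)$ and for bounded $z_i,\dots,z_m$. Then (H) holds with $c^i=\sigma_i\mathbf e_{i-1}$.

A cascade is called *smooth* if $f$ is $C^1$ and independent of $(t,x)$, $f(0)=0$, $\sigma_i\,\partial f_i/\partial z_{i-1}>0$, and each map $z_{i-1}\mapsto f_i$ is onto $\mathbb R$. By monotonicity and compactness, a smooth cascade satisfies (H). It is regular, because near the origin $f$ is Lipschitz and $\sigma_i\,\partial f_i/\partial z_{i-1}$ has a positive lower bound. Linear cascades with bounded coefficients, whose subdiagonal entries have fixed signs and stay away from zero, satisfy (H) with $\rho(R)=LR$.

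### 2.2 The difficulty caused by distinct diffusions

*Example 1.* Stabilizing the kinetics is not enough. On $(0,2\pi)$ with Neumann conditions, take

$$\partial_tz_1=d\,\Delta z_1-k_1z_1-k_2z_2,\qquad\partial_tz_2=\Delta z_2+z_1+z_2.$$

The matrix of the mode $\cos(x/2)$ has determinant $k_2-\frac34(k_1+d/4)$. Any fixed gain therefore fails for large $d$, and the gain has to depend on $\Lambda$.

*Example 2.* Invariant regions are not available. For distinct diffusion coefficients, the classical invariant regions are boxes, see Chueh et al. (1977). Take $f_i=z_{i-1}+z_i^3$ and $m\ge2$. On the face $z_m=M>0$, the reaction points outward where $z_{m-1}=0$, whatever the feedback.

*Example 3.* Exact backstepping loses derivatives. For constant scalar $d_i$, the variable $y=z_{m-1}+\phi(z_m)$ satisfies

$$\partial_ty=d_{m-1}\Delta y+(d_m-d_{m-1})\phi'\Delta z_m-d_{m-1}\phi''|\nabla z_m|^2+f_{m-1}+\phi'f_m.$$

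Cancelling the extra terms puts second derivatives into the next virtual control, and the order grows along the cascade. It also requires the $d_i$ to be known.

## 3. Nested transformation and stabilizing law

### 3.1 Design and main result

Let $\phi_1,\dots,\phi_m:\mathbb R\to\mathbb R$ be odd, increasing and continuous. For $j=m,\dots,0$, define

$$\alpha_j=-\sum_{i>j}\phi_i(y_i)\,c^i_j,\qquad y_j=z_j-\alpha_j.\tag{4}$$

Thus $\alpha_m=0$, and $\alpha_j$ is a function of $z_{j+1},\dots,z_m$ that vanishes at the origin. With $y=(y_0,\dots,y_m)$,

$$\xi=y-\sum_{i=1}^m\phi_i(y_i)\,c^i.\tag{5}$$

The stabilizing law is $y_0=0$, that is,

$$u(t,x)=\alpha_0(z(t,x)).\tag{6}$$

For a cascade with all $\sigma_i=1$, this is (1).

We construct the $\phi_j$ together with boxes $\mathcal B(\ell)=\prod_{j=1}^m[-M_j(\ell),M_j(\ell)]$, indexed by a level $\ell>0$. The aim is to pass from $\mathcal B(\ell)$ to $\mathcal B(\ell/2)$ in a given time $\tau(\ell)\in(0,1]$. The constant $\kappa=\kappa(n,m,\Lambda)\ge1$ is fixed in Lemma 3.

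**Algorithm 1.** Put $F_{m+1}=1$. For $j=m,m-1,\dots,0$, and for all $\ell>0$, do the following.

1. With $\alpha_j$ given by (4), set
$$\begin{aligned}S_j(\ell)&=\max\{|\alpha_j(z)|:\ |z_i|\le2M_i(\ell)\text{ for }i>j\},\\ M_j(\ell)&=S_j(2\ell)+6\ell,\\ R_j(\ell)&=3\sum_{i\ge j}M_i(\ell)+\sum_{i>j}\phi_i(3M_i(\ell)).\end{aligned}$$
2. Choose a smooth function $\tilde\alpha_{j,\ell}(z_{j+1},\dots,z_m)$ within $\ell/4$ of $\alpha_j$ on the box $\{|z_i|\le2M_i(\ell),\ i>j\}$.
3. Let $P_j(\ell)$ be the largest of $\rho(R_j(\ell))/\ell$, $F_{j+1}(\ell)$, $1/\tau(\ell)$, and the maxima of $|D\tilde\alpha_{j,\ell}|$ and $\ell|D^2\tilde\alpha_{j,\ell}|$ on that box.
4. If $j\ge1$, set $F_j=\kappa P_j^{\,n+5}$ and choose $\phi_j$ such that
$$\phi_j(\ell/4)\ge\rho\big(\ell F_j(\ell)\big).\tag{7}$$

The right-hand side of (7) involves only $\phi_{j+1},\dots,\phi_m$. By induction, each $M_j$ is continuous and increasing, tends to $0$ with $\ell$, and satisfies $M_j(\ell)\ge S_j(\ell)+6\ell$. It remains to see that (7) is compatible with continuity of $\phi_j$ at zero.

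**Lemma 1.** Algorithm 1 can be carried out in each of the following cases.

(a) The reaction is regular and $\tau(\ell)=\tau_0/(1+\log_2^2\ell)$.

(b) The reaction is regular and $\tau$ is constant. The $\phi_j$ can then be taken smooth, with $M_j(\ell)/\ell$ and $P_j(\ell)$ bounded on every interval $(0,r]$.

(c) We have $\rho(R)=LR$ and $\tau$ is constant. The $\phi_j$ can then be taken linear, with $M_j(\ell)/\ell$ and $P_j(\ell)$ constant.

(d) The function $\tau$ is continuous, and (7) is required only for $\ell\ge\ell_*>0$. The $\phi_j$ can then be taken smooth.

*Proof:* In (c) and (d), take $\tilde\alpha_{j,\ell}=\alpha_j$. In (c), all quantities are homogeneous in $\ell$ by induction, and $\phi_j(a)=4LF_ja$ works. In (d), the right-hand side of (7) is locally bounded on $[\ell_*,\infty)$, which is enough.

Put $\chi(a)=\log(e+1/a)$ in case (a) and $\chi\equiv1$ in case (b). In both cases $\chi$ is nonincreasing and

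$$\chi(a/\Theta)\le(1+\log\Theta)\chi(a),\qquad\Theta\ge1.\tag{8}$$

Hence $a\chi(a)^q$ is comparable to the increasing function $\int_0^a\chi^q$ for each $q\ge0$.

Call a function of $\ell$ *moderate* if, for some $q$, it is bounded by $C_r\chi(\ell)^q$ on every $(0,r]$. Call a map *admissible* if it vanishes at $0$ and, for some $q$, has modulus of continuity $Ca\chi(a)^q$ on every bounded set, where $C$ may depend on the set. Sums and compositions of admissible maps are admissible.

Suppose that $\phi_i$ is admissible and that $M_i/\ell$ and $F_i$ are moderate for all $i>j$. Then $\alpha_j$ is admissible, with some exponent $q$, so $S_j/\ell$, $M_j/\ell$ and $R_j/\ell$ are moderate. By regularity, $\rho(R_j)/\ell$ is moderate too.

Take $\Theta=C\chi(\ell)^{2q}$, with $C$ large depending on an upper bound for $\ell$. By (8), $\alpha_j$ oscillates by at most $\ell/4$ on balls of radius $\ell/\Theta$ centered in the box. Mollification at this scale gives $\tilde\alpha_{j,\ell}$ with $|D\tilde\alpha_{j,\ell}|\le C\Theta$ and $\ell|D^2\tilde\alpha_{j,\ell}|\le C\Theta^2$. Thus $P_j$, $F_j$ and $\rho(\ell F_j)/\ell$ are moderate.

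Finally, let $\phi_j$ be the odd function with $\phi_j'=C\chi^{q'}+k$ on $(0,\infty)$. Here $k\ge0$ is smooth, nondecreasing and zero near $0$. Large $C$ and $q'$ give (7) for $\ell\le4$, and a sufficiently large $k$ gives it for $\ell\ge4$. This $\phi_j$ is admissible, and it is smooth in case (b). ∎

**Theorem 1.** Assume (D) and (H), and let $T,\delta,\varepsilon>0$. In each case below, there are odd increasing continuous functions $\phi_j$ such that the closed loop (2), (6) has a solution for every $z^0\in L^\infty$. Every maximal solution is global and bounded, and has the following property.

**(a) Prescribed time.** If the reaction is regular, then
$$\|z(t)\|\le\gamma(\|z^0\|)\quad\text{for }t\ge0,\qquad z(t)=0\quad\text{for }t\ge T,$$
where $\gamma$ is continuous and increasing, and $\gamma(0)=0$.

**(b) Smooth law.** If the reaction is regular, the $\phi_j$ can instead be chosen smooth, with
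$$\|z(t)\|\le Me^{-\delta t}\|z^0\|\quad\text{for }t\ge0,\tag{9}$$
where $M$ is a nondecreasing function of $\|z^0\|$.

**(c) Linear law.** If $\rho(R)=LR$, the law can be chosen as $u=Kz$ with a constant matrix $K$, and (9) holds with a constant $M$.

**(d) No regularity.** For any $\rho$, the $\phi_j$ can be chosen smooth, with $\|z_m(t)\|\le\varepsilon$ and $\|z(t)\|\le M$ for $t\ge T$, where $M$ is independent of $z^0$.

The law, $\gamma$ and $M$ depend on the system only through $n,m,\Lambda,\rho$ and the vectors $c^i$.

Part (d) covers degenerate couplings such as $z_{i-1}^3$, and bounded disturbances in all equations. Solutions are unique in (b)–(d) when $f$ is locally Lipschitz in $\xi$, uniformly in $(t,x)$. Uniqueness is not used below.

### 3.2 Proof of Theorem 1

Let $0<t_1\le1$. For measurable $E\subset(0,t_1)\times\Omega$, set

$$\mu(E)=\sup_{x_0\in\mathbb R^n}\iint_Ee^{-|x-x_0|}\,dx\,dt.$$

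The weight keeps all constants independent of the size of $\Omega$.

**Lemma 2.** Let $\partial_tv=\mathcal L_iv+g$ on $(0,t_1)$, with $g$ bounded and the boundary conditions of (2). Let $b(t)\ge0$ be affine, and let $G=\sum_ka_k1_{E_k}$ be a finite sum with $a_k\ge0$. If $v(0)\le b(0)$ and $g\le b'+G$ on $\{v>b\}$, then

$$v\le b+C_1\sum_ka_k\,\mu(E_k)^{2/(n+2)},\qquad C_1=1+\Lambda e^{\Lambda/4}.$$

*Proof:* Let $W\ge0$ solve $\partial_tW=\mathcal L_iW+G$ with $W(0)=0$. Test the equation for $v-W$ with $(v-W-b)_+\in V$. The diffusion and boundary terms have the dissipative sign, and $g-G-b'\le0$ where the test function is positive. Hence $v\le b+W$.

By linearity, it suffices to bound $W$ for $G=1_E$. In Duhamel's formula, the times with $t-t'\le a$ contribute at most $a$. For the other times, (3) gives $p_i\le\Lambda e^{\Lambda/4}a^{-n/2}e^{-|x-x'|}$. Thus $W\le a+\Lambda e^{\Lambda/4}a^{-n/2}\mu(E)$. Take $a=\mu(E)^{2/(n+2)}$. ∎

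The next lemma is the core of the argument. It allows an error $y_0$ in the input, which is needed in Section 4.

**Lemma 3.** There are $\epsilon>0$ and $\kappa\ge1$, depending only on $n,m,\Lambda$, with the following property. Fix a level $\ell$ at which (7) holds for all $j\ge1$. Assume (D), and assume (H) for $R\ge\ell$. Let $z$ solve (2) on $[0,t_1]$, where $t_1\le\tau=\tau(\ell)$, and suppose that

$$z(0)\in\mathcal B(\ell),\qquad z(t)\in2\mathcal B(\ell),\qquad|y_0|\le3M_0(\ell).$$

Put $E_j=\{(t,x):|y_j|>\ell\}$. If

$$\mu(E_j)\le\epsilon P_j(\ell)^{-n-1}\tag{10}$$

holds for $j=0$, then it holds for every $j$, and for $j\ge1$,

$$\|z_j(t)\|\le\Big(1-\frac t\tau\Big)M_j(\ell)+\frac t\tau\big(S_j(\ell)+\ell\big)+\ell.\tag{11}$$

*Proof:* Dividing states, inputs and reactions by $\ell$ leaves $P_j$ and $F_j$ unchanged, so we may assume $\ell=1$. Choose $\epsilon$ such that

$$m\epsilon\le1,\qquad2mC_1\epsilon^{2/(n+2)}\le1.$$

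Below, $C$ depends only on $n,m,\Lambda$. In particular, it does not depend on $\kappa$.

*Step 1: bounds on the reaction.* We have $|y_i|\le3M_i$ for all $i$. Consider a point outside $E_0\cup\dots\cup E_{k-1}$, where $0\le k\le m$. There, $|y|\le3\sum_{i\ge k}M_i$.

For $i\ge\max(k,1)$, formula (5) writes $\xi$ as in (H), with

$$v_i=-\phi_i(y_i),\qquad w=y-\sum_{i'>i}\phi_{i'}(y_{i'})c^{i'},\qquad|w|\le R_k.$$

If $i>k$, then $|v_i|\le R_k$, so $|f_i|\le\rho(R_k)\le P_k$. If $i=k$ and $|y_k|\ge1/4$, then $|v_k|\ge\rho(F_k)$ by (7). Since $F_k\ge R_k$, this gives $\operatorname{sgn}(y_k)f_k\le-F_k$.

For $j\ge1$, define $G_j=\sum_{k<j}P_k1_{E_k}$. Then, almost everywhere,

$$|f_i|\le P_j+G_j\qquad\text{for }i>j,\tag{12}$$

$$\operatorname{sgn}(y_j)f_j\le-F_j+2G_j\qquad\text{where }|y_j|\ge1/4.\tag{13}$$

Outside $E_0\cup\dots\cup E_{j-1}$, these are the bounds just proved, with $k=j$. At any other point, take the least $k<j$ for which the point lies in $E_k$. Then $|f_i|\le P_k\le G_j$ for all $i\ge j$. Algorithm 1 also gives $F_j\le P_k$, so (12) and (13) follow.

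*Step 2: the sets $E_j$ are small.* Assume (10) for all indices below $j$, and write $P=P_j$. Fix $x_0$ and let $\omega=e^{-|x-x_0|}$. Then

$$|\nabla\omega|\le\omega,\qquad\int_\Omega\omega+\int_{\partial\Omega}\beta_i\omega\le C,\qquad\iint\omega G_j\le m\epsilon\le1.$$

Moreover $|y_j|\le P$, and $|z_i|\le P$ for $i\ge j$.

For $i>j$, test equation $i$ with $\omega z_i$, and use (12) and Young's inequality. With $X=\sum_{i>j}|\nabla z_i|$, we obtain

$$\iint\omega X^2\le CP^2.\tag{14}$$

Next, set

$$\eta=z_j-\tilde\alpha_{j,1}(z),\qquad\eta_i=\frac{\partial\eta}{\partial z_i},\qquad\psi=\operatorname{sgn}(\eta)\big(|\eta|-\tfrac12\big)_+.$$

Then $|\eta-y_j|\le1/4$, $\eta_j=1$, $|\psi|\le P$, $|\eta_i|\le P$ and $|\nabla\eta_i|\le CPX$.

As a function of $z$, $\psi^2/2$ has a Lipschitz gradient on the box and vanishes near $z=0$. Therefore $\omega\psi\eta_i\in L^2_tV$. Test equation $i$ with this function and sum over $i\ge j$. The chain rule, justified by mollification in time, gives

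$$\Big[\tfrac12\int_\Omega\omega\psi^2\Big]_0^{t_1}+\iint\mathcal D+\sum_{i\ge j}\int_0^{t_1}\!\!\int_{\partial\Omega}\beta_i\omega z_i\psi\eta_i=\iint\omega\psi f_j+\sum_{i>j}\iint\omega\psi\eta_if_i,\tag{15}$$

where $\mathcal D=\sum_{i\ge j}d_i\nabla z_i\cdot\nabla(\omega\psi\eta_i)$.

The mismatch of the diffusions is $J=\sum_{i>j}\eta_i(d_i-d_j)\nabla z_i$, and $|J|\le CPX$. We have $\nabla\eta=\nabla\psi$ where $\psi\ne0$, and $\nabla(\omega\psi)=0$ almost everywhere else. Hence

$$\begin{aligned}\mathcal D&=(d_j\nabla\psi+J)\cdot\nabla(\omega\psi)+\omega\psi\sum_{i>j}d_i\nabla z_i\cdot\nabla\eta_i\\ &\ge\omega\Big(\Lambda^{-1}|\nabla\psi|^2-\Lambda P|\nabla\psi|-CPX(|\nabla\psi|+P)-CP^2X^2\Big)\\ &\ge-C\omega P^2(1+X^2).\end{aligned}$$

By (14), $\iint\mathcal D\ge-CP^4$. The first term in (15) is at least $-CP^2$. The boundary term is at most $CP^3$ in absolute value, and by (12) so is the last term. Consequently,

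$$-\iint\omega\psi f_j\le CP^4.$$

Where $\psi\ne0$, we have $|y_j|>1/4$, and $y_j$ has the sign of $\psi$. So (13) gives $-\psi f_j\ge|\psi|(F_j-2G_j)$. On $E_j$ we have $|\psi|\ge1/4$. It follows that

$$\frac{F_j}4\iint_{E_j}\omega\le CP^4+2P.$$

Since $x_0$ is arbitrary and $F_j=\kappa P^{n+5}$, we get $\mu(E_j)\le C\kappa^{-1}P^{-n-1}$. Choosing $\kappa\ge C/\epsilon$ proves (10) for $j$, and hence for all indices.

*Step 3: return to the sup norm.* Let $b(t)=(1-t/\tau)M_j+(t/\tau)(S_j+1)$. Then

$$b\ge S_j+1,\qquad0\le-b'\le M_j/\tau\le P_j^2\le F_j.$$

Where $\pm z_j>b$, we have $\pm y_j>1$, and (13) gives $\pm f_j\le b'+2G_j$. Lemma 2 and (10) now yield

$$\pm z_j\le b+2C_1\sum_{k<j}P_k\big(\epsilon P_k^{-n-1}\big)^{2/(n+2)}\le b+1.$$

This is (11). ∎

We now finish the proof of Theorem 1. The closed-loop reaction is continuous in $z$ and bounded on bounded sets. Local solutions therefore exist, by truncation and Schauder's theorem, and they can be continued as long as they stay bounded. On compact intervals of existence, the maximum principle gives

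$$\|z_j(t)\|\le\|z_j(t')\|+(t-t')\sup|f_j|,\qquad t'\le t.\tag{16}$$

We claim that at every level where (7) holds,

$$z(t_0)\in\mathcal B(\ell)\ \Longrightarrow\ z(t)\in\tfrac32\mathcal B(\ell)\text{ on }[t_0,t_0+\tau(\ell)],\quad z(t_0+\tau(\ell))\in\mathcal B(\ell/2).\tag{17}$$

Take $t_0=0$. Let $t_1\le\tau(\ell)$ be the largest time up to which the solution exists and lies in $\frac32\mathcal B(\ell)$. Lemma 3 applies with $y_0=0$. Since $M_j\ge6\ell$, it puts $z$ in $\frac43\mathcal B(\ell)$ on $[0,t_1]$. By (16), $t_1=\tau(\ell)$. At that time, $\|z_j\|\le S_j(\ell)+2\ell\le M_j(\ell/2)$. This proves (17).

Repeating (17) at one level shows that a solution starting in $\mathcal B(\ell)$ is global and never leaves $2\mathcal B(\ell)$. Put $\bar M(\ell)=2\max_{j\ge1}M_j(\ell)$, and note that $z^0\in\mathcal B(\ell)$ whenever $\ell\ge\|z^0\|$. In cases (a)–(c), letting $\ell\to0$ shows that a solution that vanishes at some time vanishes afterwards. So we may assume $z^0\neq0$ in those cases.

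For (a), take $\tau_0=\min(1,T/4)$ in Lemma 1(a). Then $\sum_{\nu\in\mathbb Z}\tau(2^\nu)<T$. Start at a power of two in $[\|z^0\|,2\|z^0\|)$ and halve the level repeatedly by (17). The solution reaches zero before time $T$, and we can take $\gamma(r)=\bar M(2r)$.

For (b) and (c), take $\tau=\min(1,\delta^{-1}\log2)$ and start at $\ell=\|z^0\|$. Then $\|z(t)\|\le\bar M(2^{-\lfloor t/\tau\rfloor}\|z^0\|)$. This gives (9) with $M=2\sup_{\ell\le\|z^0\|}\bar M(\ell)/\ell$, which is finite by Lemma 1.

For (d), use the function $\tau$ of case (a), and stop the descent at a power of two $\ell_*\le\varepsilon/12$. For $t\ge T$ we have $z(t)\in2\mathcal B(\ell_*)$, and $2M_m(\ell_*)=12\ell_*\le\varepsilon$. ∎

**Remark 1.** For a smooth cascade, the deviation from any bounded trajectory $(\bar u,\bar z)$ again satisfies (H) with a regular reaction. By Theorem 1(a), every bounded trajectory is reached exactly, from every bounded state and in any prescribed time, by a feedback acting on one equation.

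**Remark 2.** Theorem 1 cannot hold with the control confined to a set that misses an open part of $\Omega$. Even for $m=1$, such a control cannot always prevent blow-up, see Fernández-Cara and Zuazua (2000).

### 3.3 Necessity of the structure

Consider, with Dirichlet conditions,

$$\partial_tz=D\Delta z+Qz+g(z)+Bu.\tag{18}$$

Here $Q$ and $B$ are constant matrices, and $D$ is a positive diagonal matrix. The self-reactions $g_i=g_i(z_i)$ are locally Lipschitz, with $g_i(0)=0$.

**Theorem 2.** For given $Q$ and $B$, the following are equivalent.

(i) $\operatorname{rank}[\,B\ \ Q+\Sigma\,]=m$ for every real diagonal matrix $\Sigma$.

(ii) For $g=0$ and every $D$, $\delta>0$ and $z^0\in L^\infty$, some open-loop control $u\in L^2_{\rm loc}([0,\infty);L^2)$ gives $\|z(t)\|_{L^2}=O(e^{-\delta t})$.

(iii) For every $D$, $g$ and $T>0$, some continuous pointwise law gives the conclusions of Theorem 1(a).

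If $B=\mathbf e_1$, these conditions hold if and only if, after a permutation of $z_2,\dots,z_m$, we have $q_{i,i-1}\ne0$ and $q_{ij}=0$ for $j<i-1$.

The cascade assumption of Kitsos and Fridman (2022a) is thus necessary for arbitrary decay rates under all diffusions. The elimination in the proof is the balancing-set rule from network controllability, see Mousavi et al. (2018) and Jia et al. (2018). The new assertion is that (i) implies (iii).

*Proof:* Clearly (iii) implies (ii).

Suppose that (i) fails, so that $p^\top B=0$ and $p^\top(Q+\Sigma)=0$ for some $p\ne0$. Let $(\lambda,\varphi)$ be a Dirichlet eigenpair of $-\Delta$. Take $D=(aI-\Sigma)/\lambda$ with $a$ large. Whatever the control, $I(t)=\int_\Omega p^\top z\,\varphi$ satisfies $I'=-aI$. So (ii) fails for $z^0=p\varphi$ and $\delta>a$.

Now assume (i). We label the states one at a time. Suppose that the labels $1,\dots,i-1$ have been assigned, and let $U$ be the set of unlabelled states. Let $Y$ be the submatrix of $[B\ Q]$ with rows in $U$ and with the columns of the inputs and of the labelled states.

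We claim that the range of $Y$ contains a coordinate vector. Otherwise $\ker Y^\top$ lies in no coordinate hyperplane, so it contains a vector $p$ with no zero entry. Extend $p$ by zero, and set $\Sigma_{kk}=-(p^\top Q)_k/p_k$ for $k\in U$. Then $p^\top[B\ \ Q+\Sigma]=0$, contrary to (i).

Give the label $i$ to the corresponding state. After normalization, we obtain a vector $c^i$ with $|c^i|\le1$, supported on $u,z_1,\dots,z_{i-1}$. The $i$-th entry $a_i$ of $[B\ Q]c^i$ is positive, and all later entries vanish. At a point $\xi$ as in (H),

$$f_i(\xi)=a_iv_i+([B\ Q]w)_i+g_i(w_i).$$

So (H) holds with a regular reaction, and Theorem 1(a) gives (iii).

Finally, let $B=\mathbf e_1$. The first label goes to the actuated state. By induction, at stage $i\ge2$ only the column of $z_{i-1}$ in $Y$ can be nonzero. It must be a nonzero multiple of a coordinate vector, which gives the cascade form. Conversely, in cascade form, $B$ and the first $m-1$ columns of $Q+\Sigma$ form an invertible triangular matrix. ∎

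## 4. Finitely many actuators and sensors

Assume now that $f=g(t,x,z)+Bu$ with a constant matrix $B$. Partition $\Omega$ into measurable cells $\Omega_1,\dots,\Omega_N$ of positive measure and of diameter at most $h$. Let $\Pi z$ be the function that equals, on each $\Omega_k$, the mean $(\Pi z)_k$ of $z$ over $\Omega_k$. The control is

$$u=\sum_{k=1}^Nb_k(x)u_k(t),\qquad b_k=0\text{ off }\Omega_k,\quad|b_k|\le\bar b,\quad\int_\Omega b_k=|\Omega_k|.\tag{19}$$

Multiples of indicator functions are allowed, so the actuators need cover only the fraction $1/\bar b$ of $\Omega$.

Feedback through local averages is standard, see Azouani and Titi (2014). For the observer, we use the high-gain scaling of Gauthier and Kupka (1994), and the saturation of estimates from Esfandiari and Khalil (1992) and Teel and Praly (1995).

**Theorem 3.** Assume (D) and (H), with a regular reaction $f=g+Bu$. Let $r,\delta>0$ and $\bar b\ge1$. There are a smooth law $\alpha_0$ and $h_0>0$ such that the following holds for all actuators (19) with $h\le h_0$.

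(a) The feedback $u_k=\alpha_0((\Pi z)_k)$ gives (9) for all $\|z^0\|\le r$. If $\rho(R)=LR$, then $\alpha_0$ can be taken linear and (9) holds for all $z^0$. Here $\alpha_0$ and $M$ depend only on $r,\delta,n,m,\Lambda,\rho$ and the $c^i$, while $h_0$ may also depend on $\Omega$, $B$ and $\bar b$.

(b) Suppose that the system is a known smooth cascade with $B=\mathbf e_1$. Then there is an observer-based feedback that measures only finitely many local averages of $z_m$ and gives (9), with some constant $M$, for all $\|z^0\|\le r$. The observer is a parabolic system started at zero.

*Proof:* (a) Run Algorithm 1 as in Theorem 1(b) or (c), with $\rho(2R)$ in place of $\rho(R)$. It suffices to prove (17) for all $\ell\le r$. In the linear case, the constants below are uniform over all $\ell>0$.

By Lemma 1, $\epsilon_0:=\inf_{\ell\le r}\epsilon P_0(\ell)^{-n-1}$ is positive. Let $L_0$ be a Lipschitz constant of $\alpha_0$ on $2\mathcal B(r)$. There is a function $\varpi(h)$, tending to $0$ with $h$, such that

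$$\|v-\Pi v\|_{L^2}\le\varpi(h)\|v\|_{H^1}$$

for all the partitions considered. This follows from the compactness of $H^1\subset L^2$ and the density of uniformly continuous functions.

Suppose that $z(0)\in\mathcal B(\ell)$ and $z\in\frac32\mathcal B(\ell)$ on $[0,t_1]$, with $t_1\le\tau$. Then $|u|+|f|\le C\ell$, so $\|z\|_{L^2_tH^1}\le C\ell$. Here and below, $C$ is independent of $\ell$ and $h$.

By (19), $\Pi u=\alpha_0(\Pi z)$. Let $\zeta$ solve

$$\partial_t\zeta_i=\mathcal L_i\zeta_i+\big(B(u-\Pi u)\big)_i,\qquad\zeta(0)=0.$$

The source is bounded by $C\ell$. Since $\Pi$ is self-adjoint, its norm in $V'$ is at most $C\ell\varpi(h)$. The energy estimate gives $\|\zeta(t)\|_{L^2}\le C\ell\varpi(h)$. Duhamel's formula over the last $a$ units of time, together with (3), gives

$$\|\zeta(t)\|\le C\ell\big(a+a^{-n/2}\varpi(h)\big),\qquad0<a\le1.$$

Thus $|\zeta|\le\ell$ for small $h$.

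The function $z'=z-\zeta$ lies in $2\mathcal B(\ell)$. It solves (2) with input $\Pi u$ and reaction $g(t,x,z'+\zeta)+B\Pi u$. This reaction satisfies (H) for $R\ge\ell$, with the function $\rho(2R)$. The input error $y_0=\alpha_0(\Pi z)-\alpha_0(z')$ satisfies

$$|y_0|\le2S_0(\ell),\qquad|y_0|\le Z:=L_0\big(|\Pi z-z|+|\zeta|\big),\qquad\iint Z^2\le C\ell^2\varpi(h)^2.$$

Fix $h_0$ so small that the set $\{Z>\ell/2\}$ has measure at most $\epsilon_0/2$. Then Lemma 3 applies to $z'$. Adding $\zeta$ back gives $\|z_j\|\le M_j+2\ell\le\frac43M_j$. At time $\tau$, it gives $\|z_j\|\le S_j(\ell)+3\ell=M_j(\ell/2)$. Now (17) follows as before.

(b) Fix the actuators. Let $\operatorname{sat}$ be the componentwise projection onto $2\mathcal B(r)$. Put $\hat g_1(z)=g_1(\operatorname{sat}z)$ and

$$\hat g_i(z)=g_i(\operatorname{sat}z)+\sigma_i(z-\operatorname{sat}z)_{i-1},\qquad i\ge2.$$

With a second averaging operator $\Pi'$, a vector $H$ and a gain $\theta\ge1$, define

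$$\begin{aligned}\partial_t\hat z_i&=\mathcal L_i\hat z_i+\hat g_i(\hat z)+(Bu)_i+\theta^{m+1-i}H_i\,\Pi'(\hat z_m-z_m),\qquad\hat z(0)=0,\\ u_k&=\alpha_0\big(\operatorname{sat}(\Pi\hat z)_k\big),\end{aligned}$$

with the boundary conditions of (2).

Let $e=\hat z-z$. As long as $z\in2\mathcal B(r)$, difference quotients give $\hat g(\hat z)-g(z)=A(t,x)e$. The matrix $A$ is bounded, $A_{ij}=0$ for $j<i-1$, and $\sigma_iA_{i,i-1}$ has a positive lower bound. These bounds depend only on $g$ and the box.

On $\sqrt\theta\,\Omega$, set $\tilde e_i(t,x)=\theta^{i-m}e_i(t/\theta,x/\sqrt\theta)$. Then

$$\partial_t\tilde e=\tilde{\mathcal L}\tilde e+\tilde A\tilde e+H\tilde\Pi'\tilde e_m,\qquad\tilde A_{ij}=\theta^{i-j-1}A_{ij}.$$

This rescaling preserves (D) and the bounds on $A$. On any finite interval, the time-reversed adjoint system is

$$\partial_tp=\tilde{\mathcal L}p+\tilde A^\top p+\mathbf e_m\tilde\Pi'(H^\top p),$$

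with coefficients reversed in time, and it also satisfies (D). Read from $p_m$ to $p_1$, it is a linear cascade under the feedback of part (a), with $\bar b=1$. It satisfies (H) with $\rho(R)=LR$ and $L$ independent of $\theta$.

Apply part (a) with decay rate $1$. It provides $H$ and $M'$, both independent of $\theta$, such that $\|p(t)\|\le M'e^{-t}\|p(0)\|$ whenever the cells of $\Pi'$ are small enough, depending on $\theta$. By duality and rescaling,

$$\|e(t)\|_{L^1}\le M'\theta^{m-1}e^{-\theta t}\|e(0)\|_{L^1}.$$

Since $\Pi$ has finite rank, using $\hat z$ in place of $z$ changes the input error $y_0$ of part (a) by at most

$$\mathcal E(t)=C_*\theta^{m-1}e^{-\theta t}\|z^0\|,$$

where $C_*\ge1$ is independent of $\theta$.

The proof of (17) in part (a) remains valid in two situations.

- If $\mathcal E\le\ell/2$ throughout the step, then $|y_0|\le3M_0(\ell)$ and $E_0\subset\{Z>\ell/2\}$.
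- If $\ell=r$, saturation gives $|y_0|\le2S_0(r)$. It is then enough that $\mathcal E\le r/2$ after the time $t_*=\min\{\tau,\epsilon_0/(2|\Omega|)\}$, since the earlier times add at most $\epsilon_0/2$ to the measure of $E_0$.

In both situations $|u_k|\le M_0(\ell)$. This is the only bound on the control used in the estimates for $\zeta$ and $Z$, so $h_0$ does not depend on $\theta$.

Choose $\theta\ge\tau^{-1}\log2$ so large that $2C_*\theta^{m-1}e^{-\theta t}\le2^{-t/\tau}$ for all $t\ge t_*$, and then choose $\Pi'$. Start at the level $\ell_0=\min\{r,\,2C_*\theta^{m-1}\|z^0\|\}$. For every $\nu\ge0$, one of the two situations holds on $[\nu\tau,(\nu+1)\tau]$ at the level $2^{-\nu}\ell_0$. Hence $z$ stays in $2\mathcal B(r)$ and $\|z(t)\|\le C\ell_02^{-t/\tau}$, which gives (9). ∎

## 5. Example

Take the plant simulated by Kitsos and Fridman (2022a):

$$D=\operatorname{diag}\{4,5,6\},\qquad Q=\begin{pmatrix}10&4&8\\1&10&2\\0&1&20\end{pmatrix},\qquad B=\mathbf e_1,\qquad\delta=9.$$

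Their design uses a different gain for each slow mode. Theorem 1(c), applied on Dirichlet intervals of all lengths, shows that one constant gain serves every eigenvalue $\lambda>0$.

The constants of Algorithm 1 are very conservative, and here such a gain can be checked by hand. For $K=(-97,\,-3499,\,-59541)$, the characteristic polynomial of $Q+BK+9I-\lambda D$ is $X^3+a_2X^2+a_1X+a_0$, where

$$a_2=30+15\lambda,\qquad a_1=300+407\lambda+74\lambda^2,\qquad a_0=1000+2964\lambda+1304\lambda^2+120\lambda^3.$$

All coefficients of $a_2a_1-a_0$ are positive, so this matrix is Hurwitz for every $\lambda\ge0$.

Now add the terms $z_i^3$, replace the interval by any bounded Lipschitz domain in $\mathbb R^3$ with Dirichlet conditions, and let the diffusion coefficients vary measurably in $[4,6]$. Theorem 1(a) provides a single law of the form (1) that brings all these systems to rest within a prescribed time, from every bounded initial state.

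## 6. Conclusion

Nonlinear parabolic systems with the triangular structure (H) and a regular reaction can be globally stabilized, in prescribed time, by a static pointwise law acting throughout the domain. The result holds for any number of states, any dimension and any growth, and it needs only bounds on the diffusions. For linear couplings, the structure is also necessary if the result is to hold for all diffusions.

The gains produced by the proof are large, and their optimal size remains open. Cross-diffusion, positivity constraints on the states and finite-dimensional observers are not treated here.
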